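# Generic Convergence of a Relaxed Proximal Variable Smoothing to Local Minimizers without Weak Convexity, with MIMO Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal variable smoothing for minimizing $h+g\circ\mathfrak S+\phi$, where $h$ and $\mathfrak S$ are smooth and $\phi$ is convex. The functions $g$ and $\phi$ are lower semicontinuous, definable (e.g., semialgebraic), bounded below, and bounded on bounded parts of their domains. The function $g$ need not be weakly convex, Clarke regular, continuous, or finite. We use preassigned, slowly varying parameters and a relaxed backward step. We consider runs that stay in a compact set on which the stepsizes are admissible and that are asymptotically feasible, the latter being automatic for finite $g$. For almost every linear tilt of $h$ and shift of $\mathfrak S$, and almost every initial point, such a run converges to a strict local minimizer. An example shows that the subgradient method lacks this property, even with small bounded noise. For two nonconvex models of multiple-input-multiple-output (MIMO) signal detection, the result holds for almost every channel and received vector, without any tilt or shift.

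## I. Introduction

We consider the following problem.

**Problem 1.1.** Let $\mathcal X$ and $\mathcal Z$ be Euclidean spaces. Find a local minimizer of
$$F:=h+g\circ\mathfrak S+\phi,$$
where

1. $h:\mathcal X\to\mathbb R$ and $\mathfrak S:\mathcal X\to\mathcal Z$ are $C^\infty$;
2. $g:\mathcal Z\to\mathbb R\cup\{+\infty\}$ and $\phi:\mathcal X\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous, bounded below, and bounded on every bounded subset of their domains, which are therefore closed;
3. $g$ and $\phi$ are definable in an o-minimal structure on the real field (e.g., semialgebraic);
4. $\phi$ is convex.

Besides the $\ell_1$-norm and the minimax concave penalty, $g$ may be a capped or trimmed loss, an $\ell_0$ or $\ell_\nu$ penalty with $0<\nu<1$, the matrix rank, or the indicator function of a nonconvex set.

Variable smoothing replaces $g$ by Moreau envelopes whose indices tend to zero, and takes one step on each surrogate [3], [4]. Kume and Yamada [1], [2] developed a proximal version for nonlinear $\mathfrak S$ and Lipschitz weakly convex $g$. They proved stationarity of the cluster points of a suitable subsequence. Later work treats difference-of-convex $g$ [5] and studies whole-sequence convergence through the Kurdyka–Łojasiewicz property [8]–[10]. Envelopes of more general functions appear in [6], [7]. These results concern first-order stationarity, which does not separate minimizers from saddle points.

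Convergence to local minimizers is known for other methods. Randomly initialized gradient descent avoids strict saddles of smooth functions [11], [12]. Davis and Drusvyatskiy [13] extended this to damped proximal methods for weakly convex functions. For a composite $g\circ\mathfrak S$, their method solves a subproblem exactly at every iteration. Stochastic subgradient methods reach local minimizers of generic definable functions that are Clarke regular [14] or weakly convex [15]. See [16] for stochastic proximal methods with a convex nonsmooth term. All of these results require regularity, and the subgradient method does fail without it (Proposition 3.4).

In this paper, we show that variable smoothing needs no such regularity. Under Assumption 3.1 on the parameters, consider the asymptotically feasible runs that stay in a given compact set. For almost every tilt and shift of Problem 1.1, each of them converges (Theorems 2.5 and 3.3). If the backward step is relaxed or $\phi=0$, the limit is a strict local minimizer for almost every initial point. To our knowledge, this is the first guarantee of this kind for nonregular composite functions with a method that uses only first derivatives and the separate proximity operators of $g$ and $\phi$. Section IV applies it to MIMO signal detection. Proofs are in the appendices.

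**Notation.** *Null* and *almost every* refer to Lebesgue measure. The letters $C,c$ denote positive constants that may change between lines. The adjoint of $A$ is $A^*$. For a manifold $\mathcal M$, $\Pi_p$ is the orthogonal projector onto the tangent space $T_p\mathcal M$, and $\operatorname{grad}$ is the gradient along $\mathcal M$.

## II. Preliminary on Nonsmooth Analysis

**Fact 2.1** ([18]). Let $s\in\mathbb N$.

(a) A definable set is a finite union of definable $C^s$ manifolds, which can be chosen so that given definable functions are $C^s$ on each of them.

(b) Definable injections preserve dimension, and $\dim(\bar A\setminus A)<\dim A$ for nonempty definable $A$.

(c) A closed definable set has a finite $C^s$ stratification with Whitney's property (a). That is, if points $z_j$ of one stratum converge to a point $z$ of a stratum $\Sigma$, then every limit of normal vectors at $z_j$ is normal to $\Sigma$ at $z$.

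Let $J$ stand for $g$ or $\phi$, and let $k$ be the dimension of the space on which it is defined. For $\mu>0$, put
$${}^{\mu}J(z):=\min_p\Big(J(p)+\frac{\|z-p\|^2}{2\mu}\Big),$$
and let $\operatorname{prox}_{\mu J}(z)$ be the nonempty set of minimizers. Let $\Gamma_J^0$ be the set of pairs $(p,\lambda)$ with $p\in\operatorname{dom}J$ such that, for some $r\ge0$,
$$J(z)\ge J(p)+\langle\lambda,z-p\rangle-\tfrac r2\|z-p\|^2\qquad\text{for all }z.\tag{1}$$
Let $\Gamma_J$ be its closure. Inequality (1) with $r=1/\mu$ says that $p\in\operatorname{prox}_{\mu J}(p+\mu\lambda)$. If (1) holds with $r<1/\mu$, this proximal point is unique. For convex or continuous $J$, $\Gamma_J$ is the graph of the general subdifferential [19, Ch. 8].

**Definition 2.2** (Regular pair). A pair $(\bar p,\bar\lambda)\in\Gamma_J$ is *regular* if there are a $C^6$ manifold $\mathcal M\ni\bar p$ on which $J$ is $C^6$, and a neighborhood $\mathcal U$ of the pair, such that
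$$\Gamma_J\cap\mathcal U=\{(p,\lambda)\in\mathcal U\mid p\in\mathcal M,\ \Pi_p\lambda=\operatorname{grad}J(p)\}$$
and all these pairs satisfy (1) with a common $r$.

This is a condition on a pair. It does not require $J$ to be Clarke regular at $\bar p$.

**Lemma 2.3.**

(a) We have $\dim\Gamma_J\le k$, and the nonregular pairs lie in a definable set of dimension less than $k$.

(b) For a regular pair, there is a $C^5$ map $P_J$, defined near $(\bar p,0)$ with values in $\mathcal M$, such that
$$P_J(z,0)=z,\quad \mathrm D_zP_J(z,0)=\Pi_z,\quad \partial_\mu P_J(z,0)=-\operatorname{grad}J(z)\qquad(z\in\mathcal M).$$
If $\mu>0$ is small and $(p,(z-p)/\mu)$ is close to $(\bar p,\bar\lambda)$, then
$$p\in\operatorname{prox}_{\mu J}(z)\iff p=P_J(z,\mu)\iff\operatorname{prox}_{\mu J}(z)=\{p\}.$$

(c) Near $\bar p$, we have $J\ge\tilde J+c\operatorname{dist}(\cdot,\mathcal M)$, where $\tilde J$ is $C^1$, $\tilde J=J$ on $\mathcal M$, and $\nabla\tilde J(\bar p)=\bar\lambda$.

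**Definition 2.4.** A *KKT tuple* is a zero $(x,\xi,p,\lambda)\in\Gamma_\phi\times\Gamma_g$ of
$$\mathcal E(x,\xi,p,\lambda):=\big(\nabla h(x)+\mathrm D\mathfrak S(x)^*\lambda+\xi,\ \ p-\mathfrak S(x)\big).$$
Its first component is a *KKT point*.

The problem is *qualified* if there is no sequence $(x_j,\xi_j,p_j,\lambda_j)\in\Gamma_\phi\times\Gamma_g$ with
$$x_j\to x,\quad p_j\to\mathfrak S(x),\quad t_j:=\|\lambda_j\|+\|\xi_j\|\to\infty,\quad \mathrm D\mathfrak S(x)^*\lambda_j+\xi_j=o(t_j).$$
This is automatic for locally Lipschitz $g$.

The problem is *nondegenerate* if it is qualified and every KKT tuple satisfies the following.

- (N1) Both pairs are regular. Denote their manifolds by $\mathcal M_\phi$ and $\mathcal M_g$.
- (N2) $T_p\mathcal M_g+\mathrm D\mathfrak S(x)T_x\mathcal M_\phi=\mathcal Z$. Then $\mathcal N:=\mathcal M_\phi\cap\mathfrak S^{-1}(\mathcal M_g)$ is a manifold near $x$, and $x$ is a critical point of $F|_{\mathcal N}$.
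- (N3) The Hessian $\mathcal H$ of $F|_{\mathcal N}$ at $x$ is nonsingular.

**Theorem 2.5** (Genericity). For almost every $(v,w)\in\mathcal X\times\mathcal Z$, Problem 1.1 with $h-\langle v,\cdot\rangle$ and $\mathfrak S+w$ in place of $h$ and $\mathfrak S$ is nondegenerate.

For semialgebraic data, Lemma 2.3 and Theorem 2.5 are essentially due to Drusvyatskiy, Ioffe and Lewis [17]. Appendix A proves the form needed here.

## III. Proximal Variable Smoothing

Let $f_n:=h+{}^{\mu_n}g\circ\mathfrak S$.

> **Algorithm 1** (Relaxed proximal variable smoothing)
>
> **Input:** $x_1\in\operatorname{dom}\phi$, $\tau\in(0,1]$, and positive sequences $(\mu_n)$, $(\gamma_n)$.
>
> **For** $n=1,2,\dots$
>
> 1. Choose any $p_n\in\operatorname{prox}_{\mu_ng}(\mathfrak S(x_n))$.
> 2. Set $\lambda_n:=(\mathfrak S(x_n)-p_n)/\mu_n$ and $d_n:=\nabla h(x_n)+\mathrm D\mathfrak S(x_n)^*\lambda_n$.
> 3. Set $q_n:=\operatorname{prox}_{\gamma_n\phi}(x_n-\gamma_nd_n)$.
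> 4. Set $x_{n+1}:=x_n+\tau(q_n-x_n)$.

Put $e_n:=(x_n-q_n)/\gamma_n$ and $\xi_n:=e_n-d_n$. Then $(q_n,\xi_n)\in\Gamma_\phi$ and $(p_n,\lambda_n)\in\Gamma_g$.

The surrogate $f_n$ may be nondifferentiable, but it has a quadratic upper bound. Fix a compact convex set $K\subset\operatorname{dom}\phi$. Let $L_0$ bound $\|\mathrm D\mathfrak S\|$ on $K$, and let $L_1,L_h$ be Lipschitz constants of $\mathrm D\mathfrak S,\nabla h$ on $K$. Let $\Lambda_n$ bound $\|\mathfrak S(x)-p\|/\mu_n$ over all $x\in K$ and $p\in\operatorname{prox}_{\mu_ng}(\mathfrak S(x))$. Set
$$L_n:=L_h+L_1\Lambda_n+L_0^2/\mu_n.$$
For such $x,p$, with associated direction $d$, and for $x'\in K$, expanding the square around $\mathfrak S(x)$ gives
$$f_n(x')\le h(x')+g(p)+\frac{\|\mathfrak S(x')-p\|^2}{2\mu_n}\le f_n(x)+\langle d,x'-x\rangle+\frac{L_n}2\|x'-x\|^2.\tag{2}$$

**Assumption 3.1.** The sequences $(\mu_n)$ and $(\gamma_n)$ are fixed in advance and satisfy:

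(a) $\mu_n\searrow0$, $\sum_n\mu_n=\infty$, and $\mu_{n+1}/\mu_n\to1$;

(b) $\gamma_nL_n<1$ for every $n$, and $\sigma_n:=\gamma_n/\mu_n\to\bar\sigma>0$.

**Remark 3.2** (Examples achieving Assumption 3.1). Part (a) holds for $\mu_n=\mu_1n^{-1/\alpha}$ with $\alpha\ge1$. The proximal points above lie in a compact set, by comparison with a fixed point of $\operatorname{dom}g$. We may therefore take $L_n=O(1/\mu_n)$, and $\gamma_n=\bar\sigma\mu_n$ satisfies (b) for small $\bar\sigma$. For Lipschitz $g$, its Lipschitz constant can serve as $\Lambda_n$. If $\operatorname{dom}\phi$ is bounded, every run stays in $K:=\operatorname{dom}\phi$.

**Theorem 3.3** (Convergence analysis of Algorithm 1). Consider Problem 1.1 under Assumption 3.1, and runs $(x_n)$ contained in $K$.

(a) The sequence $\|\mathfrak S(x_n)-p_n\|$ converges. Call the run *asymptotically feasible* if the limit is zero, which is always the case for finite-valued $g$. If the limit is positive, every cluster point $\bar x$ is an infeasible stationary point of the constraint violation. This means that $\mathfrak S(\bar x)\notin\operatorname{dom}g$ and that $-\mathrm D\mathfrak S(\bar x)^*(\mathfrak S(\bar x)-\bar p)$ is normal to $\operatorname{dom}\phi$ at $\bar x$, for some nearest point $\bar p\in\operatorname{dom}g$ to $\mathfrak S(\bar x)$.

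(b) If the problem is qualified, every cluster point of an asymptotically feasible run is a KKT point.

Suppose from now on that the problem is nondegenerate.

(c) For every asymptotically feasible run, $(x_n,\xi_n,p_n,\lambda_n)$ converges to a KKT tuple $(\bar x,\bar\xi,\bar p,\bar\lambda)$. Moreover, $p_n\in\mathcal M_g$ and $q_n\in\mathcal M_\phi$ for all large $n$.

(d) Let $\tau<1$ or $\phi=0$. There is a null set of initial points outside which the limit in (c) is a strict local minimizer of $F$, however ties in Step 1 are broken. More precisely, $\mathcal H\succ0$ and
$$F(x)\ge F(\bar x)+c\|x-\bar x\|^2\qquad\text{near }\bar x.\tag{3}$$

(e) If $\mathcal H\succ0$ at the limit and $\mu_{n+1}^{-1}-\mu_n^{-1}\to0$, then $\|x_n-\bar x\|=O(\mu_n)$. The latter condition holds for $\mu_n=\mu_1n^{-1/\alpha}$ with $\alpha>1$.

When $\mathcal N$ is a single point, $\mathcal H\succ0$ is understood to hold. If $\operatorname{dom}\phi$ has empty interior, one should first replace $\mathcal X$ by its affine hull.

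The subgradient method has no analogue of (d).

**Proposition 3.4.** On $\mathbb R^2$, let
$$g(z):=\min\{|z_1|+|z_2|,\ |z_1-1|+20|z_2|-1\},\qquad F_v:=g-\langle v,\cdot\rangle,\qquad\|v\|_\infty\le0.05.$$

(a) The only local minimizer of $F_v$ is $(1,0)$. Take $\mathfrak S=\mathrm{Id}$, $\phi=0$, $(\mu_n)$ as in Assumption 3.1(a), and $\gamma_n=\bar\sigma\mu_n$ with $0<\bar\sigma<1$. For almost every such $v$, Algorithm 1 converges to $(1,0)$ from almost every initial point.

(b) Let $\gamma_n\searrow0$, $\sum_n\gamma_n=\infty$, $\gamma_1\le1/4$, and $\gamma_n/\gamma_{n+1}\le1.01$. Fix any such $v$ and any errors with $\|\epsilon_n\|_\infty\le0.05$. The iteration
$$z^{n+1}=z^n-\gamma_n(\nabla F_v(z^n)+\epsilon_n)$$
is well defined and converges to the origin for almost every initial point with negative first coordinate.

**Remark 3.5** (Nested nonsmoothness). Extended-valued $g$ covers programs $t_j=|s_j(u,t_1,\dots,t_{j-1})|$ with smooth $s_j$, such as deep ReLU networks. Take $x=(u,t)$ and $\mathfrak S(x)=(s_j(x),t_j)_j$. Let $g$ be the indicator of a product of graphs of $|\cdot|$, and let $\phi$ depend only on $u$.

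Every run in $K$ is then asymptotically feasible, also after a tilt and a shift. Indeed, each block $(\alpha_j,\beta_j)$ of $\mathfrak S(\bar x)-\bar p$ is a proximal normal to the graph, so $|\alpha_j|\le|\beta_j|$. Stationarity in $t_j$ reads $\beta_j+\sum_{i>j}\alpha_i\,\partial s_i/\partial t_j=0$. Backward induction shows that all blocks vanish.

**Remark 3.6** (Relation to previous works).

(a) For $\tau=1$ and Lipschitz weakly convex $g$, Algorithm 1 is the algorithm of [1]. The analysis in [1] also allows backtracking, less smooth data, nondefinable functions, and more general schedules, which are not covered here. We do not claim Theorem 3.3(d) when $\tau=1$ and $\phi\ne0$.

(b) Upper bounds such as (2) for nonconvex $g$ are used in [6], [7]. Relaxation as a means of pulling back null sets comes from [13]. Invariant cones are classical in stable manifold theory.

(c) The additional difficulty here is that $\lambda_n$ is a discontinuous function of $x_n$. Near the limit, the iteration is known to be smooth only in a curved tube of width $O(\mu_n)$. Appendix C shows that the iterates enter this shrinking tube and never leave it.

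## IV. Application to MU-MIMO Signal Detection

In multiuser (MU) MIMO detection, symbols from a finite alphabet are estimated from $\mathsf y\in\mathbb C^B$ and a channel $\mathsf H\in\mathbb C^{B\times U}$, possibly with $B<U$. Let $y,H$ be their real-valued forms. We consider two models of the type
$$\operatorname*{minimize}_{x\in\mathcal C}\ \tfrac12\|y-H\mathcal F(x)\|^2+\psi(x).$$
In both, $\phi$ is the indicator of $\mathcal C$, and all weights are positive.

**(P) The polar model of [1].** Here $x=(r,\theta)$, $\mathcal F$ is the polar coordinate map, $\mathcal C=[\underline r,1]^U\times\mathbb R^U$ with $0<\underline r<1$, and
$$\psi(x)=\lambda_r\sum_ur_u^{-1}+\lambda_\theta\sum_u|\sin(M\theta_u/2)|.$$
The first sum, smoothly extended outside $\mathcal C$, belongs to $h$. We take $\mathfrak S(x)=(\sin(M\theta_u/2))_u$ and $g=\lambda_\theta\|\cdot\|_1$.

**(L) A sum of $\ell_\nu$ penalties, as in [20].** Here $\mathcal F=\mathrm{Id}$, $\mathcal C=[-R,R]^{2U}$, $0<\nu<1$, and
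$$\psi(x)=\sum_{u,j}\omega_{uj}|x_u-c_{uj}|^\nu.$$
For each $u$, the finitely many levels $c_{uj}\in(-R,R)$ are distinct. We take $\mathfrak S(x)=(x_u-c_{uj})_{u,j}$ and $g(z)=\sum\omega_{uj}|z_{uj}|^\nu$. The lack of a provably convergent solver for regularizers of this kind is noted in [1].

**Corollary 4.1.** For all $B,U$ and almost every $(\mathsf H,\mathsf y)$, both models are nondegenerate. Hence, under Assumption 3.1 and with $\tau<1$, Algorithm 1 converges to a strict local minimizer from almost every initial point. This applies to every run for (L), with $K=\mathcal C$, and to every run contained in $K$ for (P). For all large $n$, the zero entries of $p_n$ are exactly those of $\mathfrak S(\bar x)$.

The corollary does not assert that the local minimizer is the transmitted vector.

## V. Conclusion

We proved that relaxed proximal variable smoothing converges to strict local minimizers of generic composite problems with definable nonsmooth terms, without weak convexity. The result holds for almost every initial point, for preassigned admissible parameters, and for asymptotically feasible runs in a compact set. The guarantee is asymptotic. Bounds on the time spent near saddle points, and an extension to backtracking, remain open.

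## Appendix A. Proofs for Section II

*Proof of Lemma 2.3.* (a) Two pairs satisfying (1) with the same $r$ obey $\langle\lambda-\lambda',p-p'\rangle\ge-r\|p-p'\|^2$. Thus $(p,\lambda)\mapsto\lambda+(r+1)p$ is injective on the set of such pairs, which therefore has dimension at most $k$. The definable set $\Gamma_J^0$ is a countable union of these sets. Hence $\dim\Gamma_J=\dim\Gamma_J^0\le k$.

By Fact 2.1, outside a closed definable set of dimension less than $k$:

- $\Gamma_J$ coincides with $\Gamma_J^0$ and is a $k$-dimensional $C^6$ manifold;
- the function $(p,\lambda)\mapsto J(p)$ is $C^6$ on it;
- the least $r$ in (1) is continuous;
- the projection $(p,\lambda)\mapsto p$ has locally constant rank.

By the rank theorem, a small piece of $\Gamma_J$ around such a pair projects onto a $C^6$ manifold $\mathcal M$, on which $J$ is $C^6$. Restricting (1) to $\mathcal M$ gives $\Pi_p\lambda=\operatorname{grad}J(p)$. The piece thus lies in the $k$-dimensional manifold defined by this equation and $p\in\mathcal M$. It is open in that manifold because the dimensions agree. So the pair is regular.

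(b) By the implicit function theorem, the equation
$$\Pi_p(z-p)=\mu\operatorname{grad}J(p),\qquad p\in\mathcal M,$$
has a unique local solution $P_J(z,\mu)$, with the stated derivatives. By regularity, a nearby pair $(p,(z-p)/\mu)$ belongs to $\Gamma_J$ exactly when this equation holds. In that case it satisfies (1) with $r<1/\mu$. The equivalences follow.

(c) For $z\notin\mathcal M$ near $\bar p$, let $p:=P_J(z,0)$, the nearest point of $\mathcal M$. Apply (1) with
$$\lambda:=\operatorname{grad}J(p)+(I-\Pi_p)\bar\lambda+2c\,\frac{z-p}{\|z-p\|},$$
which is admissible for small $c$. This gives
$$J(z)\ge J(p)+\langle\bar\lambda,z-p\rangle+c\|z-p\|.$$
Take $\tilde J(z):=J(P_J(z,0))+\langle\bar\lambda,z-P_J(z,0)\rangle$. ∎

*Proof of Theorem 2.5.* We first prove qualification, using stratifications as in [21]. Stratify the epigraphs of $g$ and $\phi$ by Fact 2.1(c), with $s\ge\dim\mathcal X+3$. By Sard's theorem [22], almost every $w$ is a regular value of
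$$((p,\alpha),(x,\beta))\mapsto p-\mathfrak S(x)\tag{4}$$
on every product of two strata.

Suppose a sequence violates qualification of the perturbed problem. By approximation, we may take it in $\Gamma_\phi^0\times\Gamma_g^0$. By (1), $(\lambda_j,-1)$ is normal to the stratum through $(p_j,g(p_j))$, and likewise for $\phi$. The function values are bounded.

Along a subsequence, Whitney's property gives normals $(\ell,0)$ and $(\ell',0)$ to the limiting strata, with
$$\|\ell\|+\|\ell'\|=1,\qquad\mathrm D\mathfrak S(x)^*\ell+\ell'=0.$$
Then $\ell$ annihilates the range of the derivative of (4). Hence $\ell=0$ and $\ell'=0$, a contradiction.

Next, the KKT tuples of the perturbed problem are the solutions of $\mathcal E=(v,w)$. Tuples containing a nonregular pair lie in a definable set of dimension less than $\dim\mathcal X+\dim\mathcal Z$, so their image is null. The remaining tuples form a manifold of that dimension. By Sard's theorem, for almost every $(v,w)$, all solutions satisfy (N1) and have invertible $\mathrm D\mathcal E$. Surjectivity of the second component is (N2).

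For (N3), absorb $(v,w)$ into $h$ and $\mathfrak S$. By (N2), the map $(\nu_1,\nu_2)\mapsto\mathrm D\mathfrak S^*\nu_1+\nu_2$ is a bijection from pairs of normals to $\mathcal M_g$ and $\mathcal M_\phi$ onto normals to $\mathcal N$. Thus each nearby $x\in\mathcal N$ has unique nearby multipliers, depending smoothly on $x$, such that
$$\mathcal E(x,\xi(x),\mathfrak S(x),\lambda(x))=(\operatorname{grad}F|_{\mathcal N}(x),0).\tag{5}$$
Differentiating (5) and using injectivity of $\mathrm D\mathcal E$ shows that $\mathcal H$ is injective. ∎

**Lemma A.1.** A nondegenerate problem has finitely many KKT tuples with $x\in K$. At each one with $\mathcal H\succ0$, inequality (3) holds.

*Proof.* These tuples form a closed set, which is bounded by qualification. They are isolated by (N1), (5) and (N3).

Near such a tuple, (N2) gives
$$\operatorname{dist}(x,\mathcal N)\le C\big(\operatorname{dist}(x,\mathcal M_\phi)+\operatorname{dist}(\mathfrak S(x),\mathcal M_g)\big).\tag{6}$$
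By Lemma 2.3(c), $F\ge\tilde F+c\operatorname{dist}(\cdot,\mathcal N)$, where $\tilde F:=h+\tilde g\circ\mathfrak S+\tilde\phi$. This function equals $F$ on $\mathcal N$ and has $\nabla\tilde F(\bar x)=0$. If $x'$ is a nearest point of $\mathcal N$ to $x$, then
$$F(x)\ge F(x')+\tfrac c2\|x-x'\|$$
near $\bar x$. Quadratic growth along $\mathcal N$ now gives (3). ∎

## Appendix B. Proof of Theorem 3.3(a), (b)

Put $\Phi_n:=f_n(x_n)+\phi(x_n)$. Convexity gives
$$\phi(x_{n+1})\le\phi(x_n)-\tau\gamma_n\langle\xi_n,e_n\rangle.$$
Adding (2), and using $\gamma_nL_n<1$, we obtain
$$h(x_{n+1})+g(p_n)+\phi(x_{n+1})+\frac{\|\mathfrak S(x_{n+1})-p_n\|^2}{2\mu_n}\le\Phi_n-\frac{\tau\gamma_n}2\|e_n\|^2.\tag{7}$$

**(a)** The first three terms of (7) are bounded. Multiply (7) by $\mu_n$, and use $p_n$ as a competitor in the envelope defining $\Phi_{n+1}$. This yields
$$\mu_{n+1}\Phi_{n+1}\le\mu_n\Phi_n-\frac{\tau\sigma_n}2\|\mu_ne_n\|^2+C(\mu_n-\mu_{n+1}).$$
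Also,
$$\mu_n\Phi_n=\tfrac12\|\mathfrak S(x_n)-p_n\|^2+O(\mu_n).$$
Hence $\|\mathfrak S(x_n)-p_n\|$ converges and $\mu_ne_n\to0$. In particular, $x_n-q_n\to0$ and $x_{n+1}-x_n\to0$.

Let $(x_n,p_n)\to(\bar x,\bar p)$ along a subsequence. Passing to the limit in the definition of $p_n$, multiplied by $\mu_n$, shows that $\bar p$ is a nearest point of $\operatorname{dom}g$ to $\mathfrak S(\bar x)$. Thus $\bar p=\mathfrak S(\bar x)$ if $g$ is finite. Moreover,
$$\mu_n\xi_n\to-\mathrm D\mathfrak S(\bar x)^*(\mathfrak S(\bar x)-\bar p).$$
The subgradient inequality for $\phi$ at $q_n$, multiplied by $\mu_n$, shows that this limit is normal to $\operatorname{dom}\phi$.

**(b)** For an asymptotically feasible run, we claim that
$$\|\lambda_n\|+\|\xi_n\|\le C(1+\|e_n\|).\tag{8}$$
Otherwise, since $e_n=\nabla h(x_n)+\mathrm D\mathfrak S(x_n)^*\lambda_n+\xi_n$, a subsequence of $(q_n,\xi_n,p_n,\lambda_n)$ would violate qualification.

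It follows that $\|\mathfrak S(x_{n+1})-p_n\|\le C\mu_n(1+\|e_n\|)$. Changing $\mu_n$ to $\mu_{n+1}$ on the left of (7) therefore gives
$$\Phi_{n+1}\le\Phi_n-\frac{\tau\gamma_n}2\|e_n\|^2+C(\mu_n-\mu_{n+1})(1+\|e_n\|^2).\tag{9}$$
Since $\mu_n-\mu_{n+1}=o(\gamma_n)$ and $\Phi_n$ is bounded below,
$$\sum_n\gamma_n\|e_n\|^2<\infty,\qquad\liminf_n\|e_n\|=0.\tag{10}$$
By (8), every subsequence along which $e_n\to0$ has a further subsequence converging to a KKT tuple.

Suppose that a cluster point $\bar x$ is not a KKT point. Then $\|e_n\|\ge c$ for all large $n$ with $x_n$ in some ball around $\bar x$. By (10), the steps taken from this ball have finite total length. Since $\bar x$ is a cluster point, the run eventually remains in the ball. This contradicts $\liminf\|e_n\|=0$. ∎

## Appendix C. Proof of Theorem 3.3(c), (e)

By (b), Lemma A.1 and $x_{n+1}-x_n\to0$, the whole sequence $x_n$ converges to a KKT point $\bar x$. By (10), there is a subsequence $\mathcal I$ along which $e_n\to0$ and $(x_n,\xi_n,p_n,\lambda_n)$ converges to a KKT tuple $(\bar x,\bar\xi,\bar p,\bar\lambda)$.

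**Step 1: a smooth model of the iteration.** With the maps of Lemma 2.3(b) for this tuple, define
$$\begin{aligned}
\hat p&:=P_g(\mathfrak S(x),\mu),&
\hat y&:=x-\sigma\mu\nabla h(x)-\sigma\,\mathrm D\mathfrak S(x)^*(\mathfrak S(x)-\hat p),\\
\hat q&:=P_\phi(\hat y,\sigma\mu),&
T(x,\mu,\sigma)&:=x+\tau(\hat q-x).
\end{aligned}$$
These maps are $C^5$ on a fixed neighborhood of $(\bar x,0,\bar\sigma)$. For $x\in\mathcal N$ and $\mu=0$, we have $T=x$ and
$$\mathrm D_xT=(1-\tau)I+\tau\Pi(I-\sigma G),\qquad G:=\mathrm D\mathfrak S^*(I-\Pi')\mathrm D\mathfrak S,$$
$$\partial_\mu T=-\tau\sigma\big[\Pi(\nabla h+\mathrm D\mathfrak S^*\operatorname{grad}g)+\operatorname{grad}\phi\big].$$
Here $\Pi$ and $\Pi'$ are the tangent projectors of $\mathcal M_\phi$ and $\mathcal M_g$.

The symmetric operators $\Pi$ and $I-\sigma G$ have $T_x\mathcal N$ as their common fixed space. Hence $\mathrm D_xT$ is the identity on $T_x\mathcal N$ and preserves its orthogonal complement. The component of $\partial_\mu T$ in $T_x\mathcal N$ is $-\tau\sigma\operatorname{grad}F|_{\mathcal N}$.

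Assumption 3.1(b) gives $0\preceq\bar\sigma G\preceq I$ at $\bar x$. Thus $\|\Pi(I-\bar\sigma G)u\|=\|u\|$ forces $Gu=0$ and $\Pi u=u$. It follows that $\mathrm D_xT(\bar x,0,\bar\sigma)$ is a strict contraction on the normal space of $\mathcal N$.

Use coordinates $x=\chi(a)+E(a)b$. Here $\chi$ parametrizes $\mathcal N$, with $\chi(0)=\bar x$ and $\mathrm D\chi(0)$ an isometry, and $E(a)$ is an orthonormal normal frame. Write $T=(T_1,T_2)$ in these coordinates. At $b=0$ and $\mu=0$, for every small $a$,
$$T_1=a,\qquad T_2=0,\qquad\mathrm D_bT_1=0,\qquad\partial_\mu T_1=-\tau\sigma V(a).$$
Here $V$ represents $\operatorname{grad}F|_{\mathcal N}$, so that $V(0)=0$ and $\mathrm DV(0)=\mathcal H$.

Fix $C_0$. For $\|b\|\le C_0\mu$ and $(a,\mu,\sigma)$ near $(0,0,\bar\sigma)$, Taylor's formula gives
$$\begin{gathered}
T_1=a-\tau\sigma\mu V(a)+O(\mu^2),\qquad \mathrm D_aT_1=I-\tau\sigma\mu\,\mathrm DV(a)+O(\mu^2),\\
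\mathrm D_bT_1=O(\mu),\qquad\mathrm D_aT_2=O(\mu),\qquad\|\mathrm D_bT_2\|\le\rho<1.
\end{gathered}\tag{11}$$

**Step 2: the run follows the model.** Put $b=\mu\beta$, and consider
$$\hat\lambda:=\frac{\mathfrak S(x)-\hat p}{\mu},\qquad\hat\xi:=\frac{\hat y-\hat q}{\sigma\mu},\qquad\frac{T_2}{\mu}.$$
Their numerators are smooth and vanish at $b=0$, $\mu=0$. All three therefore extend to $\mu=0$ as continuous functions of $(a,\beta,\mu,\sigma)$.

At $(a,\mu,\sigma)=(0,0,\bar\sigma)$, the third is the affine contraction $\beta\mapsto\mathrm D_bT_2\,\beta+\partial_\mu T_2$. Let $\bar\beta$ be its fixed point. It does not depend on the run.

Let $(a_n,\mu_n\beta_n)$ be the coordinates of $x_n$. For large $n\in\mathcal I$, Lemma 2.3(b) gives $p_n=\hat p$ and $q_n=\hat q$. By (6), $\beta_n$ is bounded along $\mathcal I$. Since $x_{n+1}-x_n=o(\mu_n)$ along $\mathcal I$, each cluster point of $(\beta_n)_{n\in\mathcal I}$ is fixed by the contraction. Hence $\beta_n\to\bar\beta$ along $\mathcal I$. Consequently,
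$$(\hat\lambda,\hat\xi)=(\bar\lambda,\bar\xi)\qquad\text{at }(a,\beta,\mu,\sigma)=(0,\bar\beta,0,\bar\sigma).$$

By continuity and Lemma 2.3(b), there is $\epsilon>0$ with the following property. Whenever $n$ is large and $\|\beta_n-\bar\beta\|\le\epsilon$, the proximal points are unique and
$$x_{n+1}=T(x_n,\mu_n,\sigma_n).\tag{12}$$
Since $a_n\to0$, $\sigma_n\to\bar\sigma$ and $\mu_n/\mu_{n+1}\to1$, such an $n$ also satisfies
$$\|\beta_{n+1}-\bar\beta\|\le\rho\|\beta_n-\bar\beta\|+o(1).$$
Induction from a large element of $\mathcal I$ shows that (12) holds for all large $n$, and that $\beta_n\to\bar\beta$. The multipliers therefore converge, and $p_n\in\mathcal M_g$, $q_n\in\mathcal M_\phi$ eventually. This proves (c).

**Step 3: the rate.** If $\mathcal H\succ0$, then (11) gives
$$\|a_{n+1}\|\le(1-c\mu_n)\|a_n\|+C\mu_n^2$$
for large $n$. The hypothesis in (e) says that $\mu_n/\mu_{n+1}=1+o(\mu_n)$. Thus $u_n:=\|a_n\|/\mu_n$ eventually satisfies
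$$u_{n+1}\le(1-c\mu_n/2)u_n+2C\mu_n,$$
and is bounded. Since $\beta_n$ is bounded too, (e) follows. ∎

## Appendix D. Proof of Theorem 3.3(d)

By Lemma A.1 and (N3), it suffices to exclude each of the finitely many KKT tuples at which $\mathcal H$ has a negative eigenvalue. Fix one, and take $C_0:=\|\bar\beta\|+1$ in (11).

**Step 1: a local null set.** Let $Z_N$ be the set of points whose orbit under (12), started at time $N$, stays in the region
$$\{(a,b)\mid\|a\|\le\epsilon,\ \|b\|\le C_0\mu_n\}\qquad(n\ge N).$$
These regions are convex in the coordinates $(a,b)$. By Appendix C, for any $\epsilon>0$, a run converging to the tuple has $x_N\in Z_N$ for all large $N$. We show that $Z_N$ is null when $\epsilon$ is small and $N$ is large.

Split $a=(a_-,a_+)$ along the negative and positive eigenspaces of $\mathcal H$. Choose $\delta>0$ with $\mathcal H\preceq-2\delta I$ on the former, and put $t_n:=\tau\gamma_n$. Let $\Delta=(\Delta_-,\Delta_+,\Delta_b)$ be the difference of two orbits from $Z_N$ at time $n$. Let $\Delta'$ be their difference at time $n+1$, and write $\Delta_a:=(\Delta_-,\Delta_+)$.

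For small $\epsilon$ and large $N$, integrating (11) along a segment gives
$$\begin{aligned}
\|\Delta'_-\|&\ge(1+2\delta t_n)\|\Delta_-\|-\tfrac\delta8t_n\|\Delta_a\|-Ct_n\|\Delta_b\|,\\
\|\Delta'_+\|&\le\|\Delta_+\|+\tfrac\delta8t_n\|\Delta_a\|+Ct_n\|\Delta_b\|,\\
\|\Delta'_b\|&\le\rho\|\Delta_b\|+Ct_n\|\Delta_a\|.
\end{aligned}$$
Put $c_0:=\delta/(4C)$, and consider the cone
$$\|\Delta_+\|\le\|\Delta_-\|,\qquad\|\Delta_b\|\le c_0\|\Delta_-\|.$$
For $\Delta$ in this cone,
$$\|\Delta_-'\|\ge(1+\tfrac32\delta t_n)\|\Delta_-\|,\qquad
\|\Delta_+'\|\le(1+\tfrac12\delta t_n)\|\Delta_-\|,$$
$$\|\Delta_b'\|\le(\rho c_0+2Ct_n)\|\Delta_-\|.$$
The cone is therefore invariant for large $N$. Since $\sum t_n=\infty$, a nonzero difference in the cone would grow without bound, which is impossible for orbits from $Z_N$.

Hence $a_-$ is a Lipschitz function of $(a_+,b)$ on $Z_N$. As $a_-$ has positive dimension, $Z_N$ is null.

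**Step 2: pulling back null sets.** Let $\mathcal T_n$ be the set-valued map sending $x\in K$ to all its possible successors at iteration $n$. We claim that, for each null set $Z$,
$$\{x\in K\mid\mathcal T_n(x)\cap Z\ne\emptyset\}\quad\text{is null}.\tag{13}$$

By (2), $W:=\frac12\|\cdot\|^2-\gamma_nf_n$ is strongly convex on $K$, with modulus $1-\gamma_nL_n>0$. Every possible forward point $x-\gamma_nd$ is a subgradient of $W$ at $x$. The forward map is thus strongly monotone. Its inverse is Lipschitz, so it pulls null sets back to null sets. If $\phi=0$, the same reasoning applies to $\mathcal T_n$.

Now let $\tau<1$. The subdifferential of a convex function is single-valued and differentiable at almost every interior point of its domain, with a symmetric positive semidefinite derivative [19, Thms. 12.65, 13.51]. Apply this to $\partial W$ and to $\operatorname{prox}_{\gamma_n\phi}$, which is also the gradient of a convex function. The exceptional set of the latter pulls back to a null set under the forward map.

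Hence, at almost every $x\in K$, the map $\mathcal T_n$ is single-valued and differentiable, with derivative
$$(1-\tau)I+\tau A_1A_2,\qquad A_1,A_2\succeq0.$$
The product $A_1A_2$ has nonnegative real eigenvalues, so this derivative is invertible. Each such $x$ has an integer $j$ for which
$$\operatorname{dist}(\mathcal T_n(x),\mathcal T_n(x'))\ge\|x-x'\|/j\qquad(x'\in K,\ \|x-x'\|\le1/j).$$
Partition the points with a given $j$ into countably many sets of diameter at most $1/j$. On each of these, $\mathcal T_n$ has a Lipschitz inverse. This proves (13).

Finally, pull $Z_N$ back through $\mathcal T_{N-1},\dots,\mathcal T_1$. Take the union over large $N$ and over the finitely many excluded tuples. The result is the required null set of initial points. ∎

## Appendix E. Proof of Proposition 3.4

**(a)** A local minimizer of $F_v$ minimizes one of its two convex pieces, so it is $(0,0)$ or $(1,0)$. The origin is excluded because $g(t,0)=-t$ for $0\le t\le1$.

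A shift only translates this problem, so Theorem 2.5 gives nondegeneracy for almost every $v$. We have $L_n=1/\mu_n$ on every $K$. Since $g$ is Lipschitz, $\lambda_n$ and $e_n$ are bounded, and (9) holds without a compactness assumption. Also $\Phi_n\ge F_v(x_n)-C\mu_n$, and $F_v$ is coercive. Thus all runs are bounded. Apply Theorem 3.3 on an increasing sequence of balls.

**(b)** Each step is a piecewise translation, so almost every run avoids the lines of nondifferentiability. For $z_1<1$, the gradient of $g$ is $(-1,20\operatorname{sgn}z_2)$ in the wedge $19|z_2|<2z_1$. Outside the wedge it is $(\operatorname{sgn}z_1,\operatorname{sgn}z_2)$. The tilt and the error together change each component by at most $0.1$.

Put $(X_n,Y_n):=z^n/\gamma_n$. A step from outside the wedge gives
$$X_{n+1}\le1.01\max\{X_n-0.9,\ 1.1\}.$$
Suppose $X_n\le2$. If $z^n$ is outside the wedge, then $X_{n+1}\le2$. If it is inside, then $|Y_n|\le4/19$, so $X_{n+1}\le3.14$ and $|Y_{n+1}|\ge19$. The next two steps are then taken from outside the wedge, and give $X_{n+2}\le2.27$ and $X_{n+3}\le2$.

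Since $X_1<0$, induction yields $X_n\le3.14$, and hence $z_1^n<1$, for all $n$. Both coordinates therefore satisfy
$$|z_i^{n+1}|\le\max\{|z_i^n|-0.9\gamma_n,\ 22\gamma_n\}.$$
As $\gamma_n\to0$ and $\sum\gamma_n=\infty$, both tend to zero. ∎

## Appendix F. Proof of Corollary 4.1

In both models, $g$ and $\phi$ are sums of scalar functions. All pairs for $|t|^\nu$ are regular. For $|t|$ and for the indicator of an interval, the only nonregular pairs are those in which a kink or an endpoint carries an extreme multiplier.

At any $x\in\mathcal C$, each coordinate is involved in at most one kink or endpoint. At a kink, the corresponding entry of $\mathfrak S$ has nonzero derivative in that coordinate. This gives qualification and (N2). The manifold $\mathcal N$ is obtained by freezing the involved coordinates, and there are countably many such patterns.

The function $\psi+\phi$ alone has countably many KKT points. For (P), its radii equal $1$ and its angles lie in $(\pi/M)\mathbb Z$. For (L), each scalar penalty is strictly concave on every interval free of levels. Hence, for almost every $(\mathsf H,\mathsf y)$, no KKT point of the full problem has zero residual.

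Let $\mathsf s$ be the complex form of $\mathcal F(x)$, and suppose $\mathsf r:=\mathsf H\mathsf s-\mathsf y\ne0$. Changing $(\mathsf H,\mathsf y)$ by $(\Delta,\Delta\mathsf s)$ leaves $\mathsf r$ fixed. It changes $\mathsf H^*\mathsf r$ by $\Delta^*\mathsf r$, which is an arbitrary vector. Since $\mathrm D\mathcal F(x)$ is invertible, the gradient of the data term is a submersion in $(\mathsf H,\mathsf y)$.

Apply the parametric transversality theorem [22] to each pattern. For almost every $(\mathsf H,\mathsf y)$, zero is a regular value of the stationarity equations in the free coordinates, which is (N3). An extreme multiplier would impose one more equation, in a frozen coordinate. By the same theorem, this overdetermined system has no solution for almost every $(\mathsf H,\mathsf y)$, which is (N1).

Finally, $g$ is finite, so all runs in $K$ are asymptotically feasible. The manifold $\mathcal M_g$ locally consists of the vectors with the same zero entries as $\mathfrak S(\bar x)$. Theorem 3.3(c), (d) completes the proof. ∎
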